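# Single-User Nearest-Neighbor Decoding Achieves Exactly the Orthogonal-Access Region of the $K$-User Gaussian Multiple Access Channel with an Energy Harvester

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the limits of simultaneous information and energy transmission with single-user decoding (SUD) are determined for the $K$-user real Gaussian multiple access channel (G-MAC) with one energy harvester, under average power constraints and vanishing average error probability. The codebooks are arbitrary, and SUD is understood as a decoding rule: each message is recovered by a nearest-neighbor search in its own codebook or, more generally, by any rule with convex decision regions. The main result is that the information-energy capacity region of such receivers is exactly the region of orthogonal access with power control and a common energy signal. The converse rests on a sharp, dimension-free inequality for convex functions under Gaussian measures. Two consequences are derived. First, with the nearest-neighbor receiver, a common blocklength, and utilities that require all messages to be decoded, every point of this region is approached by $\eta$-Nash equilibria. Second, for two users, the exact region of fixed-order successive interference cancellation with convex decision regions is obtained.

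## I. Introduction

In simultaneous information and energy transmission (SIET), the same signals carry messages to a receiver and power to an energy harvester (EH). When the transmitters are autonomous, the receiver is often kept simple. The simplest choice is single-user decoding (SUD): the receiver removes the known energy signal and then looks for each message separately, as though the other transmitters were noise.

Belhadj Amor, Perlaza, and Poor [1] studied the game in which the transmitters of a Gaussian multiple access channel (G-MAC) choose their codes against such a receiver. They describe SUD by the usual signal-to-interference-plus-noise ratio (SINR) formula. That formula, however, is a property of white Gaussian codebooks, whereas the players may use any code.

Consider for instance two transmitters, each received at a signal-to-noise ratio (SNR) of $10$. The SINR formula gives each of them $0.466$ bits per channel use. If their codebooks occupy disjoint halves of the block, the same nearest-neighbor decoders support $1.098$ bits per channel use each. Many other designs are available, such as lattices, sparse signals, or codebooks that avoid one another's codewords. This raises the question answered here: *which rates can single-user decoders support when the codebooks are designed for them?*

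### A. Previous Works

The information-energy capacity region of the G-MAC with an unrestricted receiver was obtained in [2] for two users and stated in [1] for $K$ users.

Lapidoth [3] showed that nearest-neighbor decoding of a random Gaussian codebook attains the SINR formula in ergodic noise, and no more. Scarlett, Tan, and Durisi [4] refined this result and applied it to interference networks. For Gaussian codebooks with optimized power spectra, Etkin, Parekh, and Tse [5] showed that orthogonal spectra are optimal when links are strongly coupled. These are the results closest to the present ones. Their converses concern Gaussian codebooks only.

With arbitrary codebooks, the question is one of mismatched decoding, for which tight converses are known only in special cases [6]. In that setting, structured random codes can outperform standard ones [7], [8]. Zhang and Clerckx [9] gave achievable rates for Gaussian decoding metrics under finite-alphabet interference. Dytso, Tuninetti, and Devroye [10] showed that non-Gaussian inputs make treating interference as noise approximately optimal in the two-user interference channel when the decoders are matched to the interference law. Baccelli, El Gamal, and Tse [11] considered the complementary problem, in which the codes are restricted and the decoders are free.

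Coding games on the G-MAC were studied by Gajic and Rimoldi [12]. The limiting notion of equilibrium used below is adapted from Berry and Tse [13].

### B. Contributions

This paper shows that, for every $K$ and all SNRs, single-user decoders with convex decision regions achieve exactly the rates of orthogonal access (Theorem 1). The converse covers all codebooks, with or without common randomness. For the nearest-neighbor receiver, a common blocklength, and the joint-error utility of [1], this region is also the Nash region (Theorem 2). For two users, the method also gives the exact region of fixed-order successive interference cancellation (SIC) with convex stages (Theorem 3).

The main tool is Lemma 1, which compares the cost of a convex penalty under Gaussian measures of different variances. It is related to the B-theorem of Cordero-Erausquin, Fradelizi, and Maurey [14], to the small-deviation inequality of Paouris and Valettas [15], and to a conjecture of Livshyts [16] in which round cylinders are extremal. The combination of Caffarelli's contraction theorem with the Poincaré inequality is borrowed from [14], and the use of convexity along a transport map is borrowed from [17].

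### C. Structure of the Paper

Section II presents the channel, the receivers, and the game. Section III states the results and discusses them. Sections IV, V, and VI contain the proofs, and Section VII concludes.

## II. $K$-User Gaussian MAC with Single-User Decoding and Minimum Energy Rate $b$

### A. Channel Model

Let $K\geqslant2$ and $\mathcal K=\{1,\dots,K\}$. Over a block of $n$ channel uses, the receiver and the EH observe, respectively,
$$
Y_1=\sum_{i\in\mathcal K}h_{1i}X_i+Z,\qquad Y_2=\sum_{i\in\mathcal K}h_{2i}X_i+Q .
$$
Here $h_{1i}>0$ and $h_{2i}\geqslant0$, and $Z$ and $Q$ are standard Gaussian vectors in $\mathbb R^n$, independent of the messages and of the common randomness. The inputs satisfy $\mathbb E|X_i|^2\leqslant nP_i$, where $P_i>0$ and $|\cdot|$ is the Euclidean norm. Let $\mathrm{SNR}_{ji}=h_{ji}^2P_i$ and $\mathsf C(x)=\frac12\log_2(1+x)$.

### B. Information Transmission

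Transmitter $i$ sends $X_i=x_i(M_i,\Omega)$. The message $M_i$ is uniform on a finite set $\mathcal M_i$, and the common randomness $\Omega$ is a finite-valued random variable known to all terminals. The variables $M_1,\dots,M_K,\Omega$ are independent.

The conditional means $\mathbb E[X_i|\Omega]$ carry only energy. After subtracting them, the receiver has
$$
\bar Y=\sum_{i\in\mathcal K}S_i+Z,\qquad S_i=s_i(M_i,\Omega)=h_{1i}\big(X_i-\mathbb E[X_i|\Omega]\big).
$$

**Definition 1 (SUD Receivers).** A *convex SUD receiver* consists, for each $i$ and each value $\omega$ of $\Omega$, of pairwise disjoint convex Borel sets $A_i(m,\omega)\subseteq\mathbb R^n$, $m\in\mathcal M_i$. It decides $\hat M_i=m$ if $\bar Y\in A_i(m,\Omega)$, and it declares an error if there is no such $m$. The *nearest-neighbor receiver* is the special case
$$
A_i(m,\omega)=\big\{y:\ |y-s_i(m,\omega)|<|y-s_i(m',\omega)|\ \text{ for all } m'\neq m\big\}.
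$$

The sets may depend on all the codebooks. The class therefore includes any linear front end, such as a decorrelator or a linear minimum mean-square error filter, followed by minimum-distance decoding of each user. The probability that at least one message is not correctly decoded is denoted by $P^{(n)}_{\rm error}$.

### C. Energy Transmission

The empirical energy rate is $B^{(n)}=|Y_2|^2/n$. For $\boldsymbol\beta\in[0,1]^K$, define
$$
\bar B(\boldsymbol\beta)=1+\sum_{i}\beta_i\mathrm{SNR}_{2i}+\Big(\sum_{i}\sqrt{(1-\beta_i)\mathrm{SNR}_{2i}}\Big)^2 .
$$
Expanding the square shows that $\bar B$ is non-increasing in each $\beta_i$. Throughout, the minimum energy rate $b$ is feasible, that is, $0\leqslant b\leqslant\bar B(\mathbf 0)$.

**Definition 2 (Achievable Rates).** A tuple $(R_1,\dots,R_K,B)\in\mathbb R_+^K\times[b,\infty)$ is *achievable with SUD* if there are codes and convex SUD receivers such that, as $n\to\infty$,
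$$
\tfrac1n\log_2|\mathcal M_i|\to R_i,\qquad P^{(n)}_{\rm error}\to0,\qquad \Pr[B^{(n)}<B-\epsilon]\to0\ \text{ for every }\epsilon>0 .
$$
The set of these tuples is denoted by $\mathcal E_{\rm SUD}(K,b)$.

### D. Game Formulation and $\eta$-Nash Equilibria

Fix $n$, $\epsilon>0$, and the law of $\Omega$. The receiver applies the nearest-neighbor rule to whichever codebooks are chosen. An action of transmitter $i$ is a message set together with an encoder of blocklength $n$ that meets the power constraint. Following [1], its utility is
$$
u_i=\begin{cases}\frac1n\log_2|\mathcal M_i|,&\text{if }P^{(n)}_{\rm error}\leqslant\epsilon\text{ and }\Pr[B^{(n)}<b-\epsilon]\leqslant\epsilon,\\ -1,&\text{otherwise.}\end{cases}\tag{1}
$$
An action profile is an $\eta$-Nash equilibrium ($\eta$-NE) if no unilateral change of action raises the utility of the deviating transmitter by more than $\eta$.

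**Definition 3 (Nash Region).** The set $\mathcal N_{\rm SUD}(K,b)$ consists of the tuples $(R_1,\dots,R_K,B)\in\mathbb R_+^K\times[b,\infty)$ with the following property. For all $\eta,\epsilon\in(0,\frac12)$ and all sufficiently large $n$, the game has an $\eta$-NE at which $|u_i-R_i|\leqslant\eta$ for all $i$ and $\Pr[B^{(n)}<B-\epsilon]\leqslant\epsilon$.

## III. Main Results

For $p_1,\dots,p_K\geqslant0$, let $\mathcal O(p_1,\dots,p_K)$ be the orthogonal-access region. It consists of the non-negative rate tuples that satisfy
$$
R_i\leqslant\alpha_i\,\mathsf C(p_i/\alpha_i),\qquad i\in\mathcal K,
$$
for some $\alpha_i\geqslant0$ with $\sum_i\alpha_i\leqslant1$. The right-hand side is read as $0$ when $\alpha_i=0$.

### A. Information-Energy Capacity Region with SUD

**Theorem 1 (Capacity Region with Convex SUD).** *The region $\mathcal E_{\rm SUD}(K,b)$ is the set of tuples $(R_1,\dots,R_K,B)$ that satisfy*
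$$
(R_1,\dots,R_K)\in\mathcal O(\beta_1\mathrm{SNR}_{11},\dots,\beta_K\mathrm{SNR}_{1K}),\qquad b\leqslant B\leqslant\bar B(\boldsymbol\beta),\tag{2}
$$
*for some $\boldsymbol\beta\in[0,1]^K$. All these tuples are achievable with the nearest-neighbor receiver and without common randomness.*

*Proof:* See Section IV. ∎

### B. Nash Region with SUD

**Theorem 2 (Nash Region with the Nearest-Neighbor Receiver).** *In the game with common blocklength and utilities (1),*
$$
\mathcal N_{\rm SUD}(K,b)=\mathcal E_{\rm SUD}(K,b).
$$

*Proof:* See Section V. ∎

### C. Two-User Capacity Region with SIC

Let $K=2$. A *convex SIC receiver* decodes $M_1$ from $\bar Y$, and then decodes $M_2$ from $\bar Y-s_1(\hat M_1,\Omega)$. Both stages use disjoint convex decision sets as in Definition 1. Achievability is defined as in Definition 2.

**Theorem 3 (Two-User Region with Convex SIC).** *A tuple $(R_1,R_2,B)$ is achievable with convex SIC, transmitter 1 being decoded first, if and only if the following holds for some $\boldsymbol\beta\in[0,1]^2$, with $p_i=\beta_i\mathrm{SNR}_{1i}$. The energy rate satisfies $b\leqslant B\leqslant\bar B(\boldsymbol\beta)$, and either $(R_1,R_2)\in\mathcal O(p_1,p_2)$, or $p_1+p_2>0$ and*
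$$
0\leqslant R_1\leqslant\frac{p_1}{p_1+p_2}\mathsf C(p_1+p_2),\qquad 0\leqslant R_2\leqslant\mathsf C(p_2),\qquad R_1+R_2\leqslant\mathsf C(p_1+p_2).\tag{3}
$$

*Proof:* See Section VI. ∎

### D. Observations

*1) Sum rate.* Suppose $\sum_ip_i>0$. By strict concavity, $\sum_i\alpha_i\mathsf C(p_i/\alpha_i)\leqslant\mathsf C(\sum_ip_i)$, with equality exactly when $\alpha_i=p_i/\sum_jp_j$. Hence, for every feasible $b$, SUD attains the largest sum rate of the unrestricted region in [1, Theorem 1]. It does so only with rates proportional to the received information powers.

*2) Unequal powers.* The loss in individual rates is unbounded. Let $b=0$ and $\mathrm{SNR}_{1i}=s^i$, with $s\to\infty$. An unrestricted receiver gives every user $\frac12\log_2s+O(1)$ bits per channel use. By Theorem 1, the largest common rate with convex SUD is
$$
\frac{\frac12\log_2s}{1+\frac12+\dots+\frac1K}+O(1).
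$$

*3) Role of convexity.* Some restriction on the decision sets is necessary. The maximum a posteriori rule for a single message is at least as reliable as joint decoding, so it attains the unrestricted region. Theorem 1 shows that any gain over orthogonal access requires non-convex decision sets.

*4) Comparison with the SINR description.* The tuples in [1, Theorem 2] are achievable with the nearest-neighbor receiver, so they belong to $\mathcal N_{\rm SUD}(K,b)$. Once SUD is specified as a decoding rule, they are in general far from being the only equilibria. The proof of Theorem 2 uses the joint error probability in (1): a transmitter gains nothing from a deviation that causes another user's message to be lost.

### E. Case of Two Users: Example

Let all four SNRs equal $10$ and let $b\leqslant21$, so that $\beta_1=\beta_2=1$ is feasible. The pair $(1.098,1.098)$ is sum-rate optimal and is approached by equilibria with SUD. The corner $(1.730,0.466)$ of the unrestricted region is not achievable with convex SUD, since $R_1=\mathsf C(10)\approx1.730$ forces $\alpha_1=1$ and hence $R_2=0$. With convex SIC and transmitter 1 decoded first, the achievable part of the sum-capacity face is exactly the segment from $(0.466,1.730)$ to $(1.098,1.098)$.

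## IV. Proof of Theorem 1

Achievability follows from Proposition 2 in Section V, whose proof does not use the present section. This section proves the converse. Entropies are in nats, and a random vector is *centered* if it is square-integrable with mean zero. For $N>1$, let
$$
\kappa_N=1-\frac1N,\qquad g(N)=\ln N-\kappa_N>0 .
$$
The converse is deduced from the following proposition, in which the dependence on $n$ is not displayed.

**Proposition 1 (Dimension Inequality).** *Fix $1<N_1\leqslant\dots\leqslant N_K$ and sets $\mathcal J_i$ with $\{i+1,\dots,K\}\subseteq\mathcal J_i\subseteq\mathcal K\setminus\{i\}$. Along a sequence $n\to\infty$, let $M_1,\dots,M_K$ be independent uniform messages, independent of $Z$, with $\ln|\mathcal M_i|=O(n)$. Let $S_i=s_i(M_i)\in\mathbb R^n$ be centered, with $\max_m|s_i(m)|^2=O(n)$, and put $W_i=\sum_{j\in\mathcal J_i}S_j$. Suppose that, for each $i$, there are pairwise disjoint convex Borel sets $A_i(m)$ such that*
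$$
\Pr[S_i+W_i+Z\notin A_i(M_i)]\to0 .
$$
*Then*
$$
\sum_{i\in\mathcal K}\frac{2\ln|\mathcal M_i|-\mathbb E|S_i|^2/N_i}{g(N_i)}\leqslant n+o(n).\tag{4}
$$

*Proof:* See Section IV-C, which relies on the inequality of Section IV-B. ∎

### A. Proof of the Converse from Proposition 1

Consider codes that achieve $(R_1,\dots,R_K,B)$. Let $\beta_i^{(n)}=\mathbb E|S_i|^2/(n\,\mathrm{SNR}_{1i})\in[0,1]$, and pass to a subsequence along which $\beta_i^{(n)}\to\beta_i$ for all $i$. Write $p_i=\beta_i\mathrm{SNR}_{1i}$ and $r_i=R_i\ln2$.

*1) Energy rate.* The inputs are independent given $\Omega$, and $\mathbb E\big|\mathbb E[X_i|\Omega]\big|^2\leqslant n(1-\beta_i^{(n)})P_i$. Minkowski's inequality gives $\mathbb EB^{(n)}\leqslant\bar B(\boldsymbol\beta^{(n)})$. Since $B^{(n)}\geqslant0$ and the outage probability vanishes, $B\leqslant\bar B(\boldsymbol\beta)$.

*2) Reduction to bounded deterministic codes.* Fix any $N_1,\dots,N_K>1$ and $\tau>0$. Put $w_i=1/(N_ig(N_i))$ and $v_i(\omega)=\frac1n\mathbb E[|S_i|^2\,|\,\Omega=\omega]$. By Markov's inequality, the event
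$$
\sum_iw_iv_i(\Omega)\leqslant\sum_iw_ip_i+\tau
$$
has probability bounded away from zero for large $n$. It therefore contains a value $\omega=\omega_n$ for which the conditional error probability tends to zero. Fix this value.

Keep only the messages with $|s_i(m,\omega)|^2\leqslant n(v_i(\omega)+\tau)$. Again by Markov's inequality, they form a fraction of $\mathcal M_i$ that is bounded away from zero. The limiting rates are unchanged, and the error probability grows by at most a bounded factor. Finally, recenter each codebook and translate the decision sets accordingly. This does not increase second moments, and all codeword norms remain $O(\sqrt n)$.

Relabel the users so that the $N_i$ are ordered, and apply Proposition 1 with $\mathcal J_i=\mathcal K\setminus\{i\}$. Letting $n\to\infty$ and then $\tau\to0$ yields
$$
\sum_{i\in\mathcal K}\frac{2r_i-p_i/N_i}{g(N_i)}\leqslant1\qquad\text{for all }N_1,\dots,N_K>1.\tag{5}
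$$

*3) Choice of the $N_i$.* If $r_i=0$, put $\alpha_i=0$ and let $N_i\to\infty$, so that the $i$-th term of (5) tends to zero.

If $r_i>0$, then $2r_i<p_i$. Otherwise the $i$-th term would be at least $2r_i\kappa_{N_i}/g(N_i)$, which is unbounded as $N_i\downarrow1$. Hence there is a unique $\alpha_i>0$ with
$$
2r_i=\alpha_i\ln(1+p_i/\alpha_i).\tag{6}
$$
For $N_i=1+p_i/\alpha_i$, one has $p_i/N_i=\alpha_i\kappa_{N_i}$, so the $i$-th term equals $\alpha_i$. Thus $\sum_i\alpha_i\leqslant1$, which proves (2). ∎

### B. A Gaussian Inequality for Convex Functions

The relative entropy of a random vector $V\in\mathbb R^n$ with respect to $\mathcal N(0,NI)$ is denoted by
$$
D_N(V)=\frac n2\ln(2\pi N)+\frac{\mathbb E|V|^2}{2N}-h(V)\geqslant0.\tag{7}
$$
If $V$ is Gaussian with variance $1$ on a $k$-dimensional subspace and variance $N$ on its orthogonal complement, then $2D_N(V)/g(N)=k$. The ratio $2D_N/g(N)$ will serve as a count of unoccupied dimensions. The next lemma compares this count for different values of $N$.

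**Lemma 1 (Monotonicity).** *Let $f:\mathbb R^n\to[0,\infty)$ be smooth and convex, with bounded Hessian. For $N>1$, the minimum*
$$
F(N)=\min_{V\ \mathrm{centered}}\Big\{D_N(V)+\kappa_N\big(\mathbb Ef(V)-\mathbb Ef(Z)\big)\Big\}
$$
*is attained, and $F(N)/g(N)$ is non-decreasing on $(1,\infty)$.*

The lemma is sharp: for $f(v)=\frac12(v_1^2+\dots+v_k^2)$, the ratio equals $k/2$ for every $N$.

The proof uses Caffarelli's contraction theorem [18] in the following form (see also [19]). Let $e^{-\psi_0}$ and $e^{-\psi_1}$ be smooth probability densities on $\mathbb R^n$ with $\nabla^2\psi_0\preceq a_0I$ and $\nabla^2\psi_1\succeq a_1I$, where $a_0,a_1>0$. Then the Brenier map from the first density to the second, which is the gradient of a convex function, is $\sqrt{a_0/a_1}$-Lipschitz.

*Proof of Lemma 1:* Write $\kappa=\kappa_N$ and $g=g(N)$.

*Step 1: the minimizer.* Let
$$
\Lambda(N,\theta)=\ln\int(2\pi N)^{-n/2}\exp\Big(\langle\theta,v\rangle-\kappa f(v)-\frac{|v|^2}{2N}\Big)\,dv .
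$$
This function is smooth, has a positive definite Hessian in $\theta$, and tends to infinity as $|\theta|\to\infty$. It has a unique minimizer $\theta=\theta(N)$, which is smooth in $N$ by the implicit function theorem.

Let $V$ have the density $e^{-\psi}$ proportional to the integrand at $\theta(N)$. Then $\mathbb EV=\nabla_\theta\Lambda=0$. For any centered $V'$,
$$
D_N(V')+\kappa\mathbb Ef(V')=D(V'\|V)-\Lambda(N,\theta).
$$
Hence $V$ is the minimizer, and $F(N)=-\Lambda(N,\theta(N))-\kappa\mathbb Ef(Z)$. Put $\mu=\mathbb E|V|^2$ and $\Delta=\mathbb Ef(V)-\mathbb Ef(Z)$. Since $\nabla_\theta\Lambda=0$ and $d\kappa/dN=1/N^2$,
$$
F=D_N(V)+\kappa\Delta,\qquad N^2F'=\Delta+\frac{nN-\mu}2,\qquad N^2g'=N-1 .
$$
With $\lambda=(N-1-\ln N)/\kappa>0$, it follows that
$$
N^2g^2\,(F/g)'=\frac g2(nN-\mu)-(N-1)D_N(V)-\lambda\kappa\Delta.\tag{8}
$$

*Step 2: transport.* Let $T$ be the Brenier map from the law of $Z$ to that of $V$, and take $V=T(Z)$. The Hessian $\nabla^2\psi=I/N+\kappa\nabla^2f$ is bounded and is at least $I/N$. Caffarelli's theorem, applied in both directions, shows that $T$ is $\sqrt N$-Lipschitz and has a Lipschitz inverse. Almost surely, the Jacobian of $T$ at $Z$ is therefore symmetric, with eigenvalues $\sigma_1,\dots,\sigma_n\in(0,\sqrt N]$ that are bounded away from zero.

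By a change of variables, $h(V)=h(Z)+\mathbb E\sum_j\ln\sigma_j$. Thus
$$
D_N(V)=\frac\mu{2N}+\mathbb E\sum_j\Big(\frac{\ln N-1}2-\ln\sigma_j\Big).\tag{9}
$$
Integration by parts gives
$$
\mathbb E\langle\nabla\psi(V),V\rangle=n,\qquad \mathbb E\langle\nabla\psi(V),T^{-1}(V)\rangle=\mathbb E\sum_j\frac1{\sigma_j},\qquad \mathbb E\langle Z,T(Z)\rangle=\mathbb E\sum_j\sigma_j .
$$
By convexity, $\Delta\leqslant\mathbb E\langle\nabla f(V),V-Z\rangle$. Moreover, $\kappa\nabla f(v)=\nabla\psi(v)-v/N+\theta$, and both $V$ and $Z$ are centered. Consequently,
$$
\kappa\Delta\leqslant\mathbb E\sum_j\Big(1-\frac1{\sigma_j}+\frac{\sigma_j}N\Big)-\frac\mu N.\tag{10}
$$
The Gaussian Poincaré inequality, applied to each coordinate of the centered vector $T(Z)$, gives
$$
\mu\leqslant\mathbb E\sum_j\sigma_j^2.\tag{11}
$$

Substitute (9) and (10) into (8). The coefficient of $\mu$ is then $-a$, where
$$
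a=\frac g2+\frac\kappa2-\frac\lambda N=\frac{(N+1)\ln N}{2(N-1)}-1 .
$$
The elementary inequality $\ln N>2(N-1)/(N+1)$ shows that $a>0$. Hence (11) can be applied, and
$$
N^2g^2\,(F/g)'\geqslant\mathbb E\sum_j\varphi(\sigma_j),
$$
where
$$
\varphi(\sigma)=\frac{gN}2-(N-1)\Big(\frac{\ln N-1}2-\ln\sigma\Big)-\lambda\Big(1-\frac1\sigma+\frac\sigma N\Big)-a\sigma^2 .
$$

*Step 3: a scalar inequality.* It remains to show that $\varphi\geqslant0$ on $(0,\sqrt N]$. Substituting $a=g/2+\kappa/2-\lambda/N$ gives
$$
\varphi(1)=\frac{N-1}2(g-\ln N+\kappa)=0,\qquad \varphi(\sqrt N)=\frac{N-1-N\kappa}2=0,
$$
$$
\varphi'(1)=N-1-\ln N-\lambda\kappa=0 .
$$
The polynomial
$$
\sigma^2\varphi'(\sigma)=-2a\sigma^3-\frac\lambda N\sigma^2+(N-1)\sigma-\lambda
$$
is strictly concave on $(0,\infty)$. It vanishes at $1$ and, by Rolle's theorem, at some $\sigma^*\in(1,\sqrt N)$. It is therefore negative on $(0,1)$, positive on $(1,\sigma^*)$, and negative beyond $\sigma^*$. Thus $\varphi$ decreases to $0$ at $\sigma=1$, increases up to $\sigma^*$, and decreases to $0$ at $\sigma=\sqrt N$. ∎

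### C. Proof of Proposition 1

The users are added to the noise one at a time, in the order $K,K-1,\dots,1$. Each user consumes part of the count $2D_N/g(N)$. Between two users, Lemma 1 replaces the accumulated interference by another vector that the remaining decoders still tolerate.

*1) Convex penalties.* Let $\tilde Y_i=S_i+W_i+Z$, and choose a constant $c$ such that $\Pr[|\tilde Y_i|>c\sqrt n]\to0$ for all $i$. Call $m\in\mathcal M_i$ *good* if $A_i(m)$ contains a point of norm at most $c\sqrt n$. Then $M_i$ is good with probability tending to one. Define
$$
d_i(v)=\frac1{|\mathcal M_i|}\sum_{m\ \rm good}\operatorname{dist}^2\big(s_i(m)+v,\ A_i(m)\big).
$$
Since the sets $A_i(m)$ are convex, $d_i$ is convex and has a $2$-Lipschitz gradient. As $\mathbb E|\tilde Y_i|^4=O(n^2)$, the Cauchy–Schwarz inequality gives
$$
\mathbb Ed_i(W_i+Z)\leqslant\mathbb E\Big[(|\tilde Y_i|+c\sqrt n)^2\,\mathbf 1\{\tilde Y_i\notin A_i(M_i)\}\Big]=o(n).\tag{12}
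$$

Let $f_0=0$ and, for $k\in\mathcal K$,
$$
f_k(v)=d_k(v)+\mathbb Ef_{k-1}(v+S_k)=\sum_{i\leqslant k}\mathbb E\,d_i(v+S_{i+1}+\dots+S_k).\tag{13}
$$
Each $f_k$ is non-negative and convex, with a $2K$-Lipschitz gradient. The triangle inequality for distances gives
$$
f_k(v+z)\leqslant2f_k(v)+2K|z|^2.\tag{14}
$$
The $S_j$ are independent and centered, and $\{i+1,\dots,k\}\subseteq\mathcal J_i$. Hence Jensen's inequality and (12) give
$$
\mathbb Ef_k(Z)=o(n).\tag{15}
$$

*2) Adding one user.* The entropy estimate in the next proof is a form of the Wasserstein continuity of entropy of Polyanskiy and Wu [20].

**Lemma 2 (Entropy Increment).** *Let $k\in\mathcal K$ and $N>1$. Let $V$ be centered, with $D_N(V)=O(n)$ and $\mathbb Ef_k(V)=o(n)$. Then there is a centered vector $U$ with $\mathbb Ef_{k-1}(U)=o(n)$ and*
$$
D_N(U)\leqslant D_N(V)+\frac{\mathbb E|S_k|^2}{2N}-\ln|\mathcal M_k|+o(n).\tag{16}
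$$

*Proof:* The maximum-entropy bound gives $D_N(V)\geqslant\frac n2(x-1-\ln x)$ with $x=\mathbb E|V|^2/(nN)$. Hence $\mathbb E|V|^2=O(n)$. Take $V$ independent of the messages and of $Z$.

If $M_k$ is good, let $\Pi$ be the point of the closure of $A_k(M_k)$ nearest to $S_k+V$. Otherwise, let $\Pi=S_k+V$. By (13), $\mathbb E|\Pi-S_k-V|^2=\mathbb Ed_k(V)=o(n)$. Choose $\delta=\delta_n\downarrow0$ slowly enough that this quantity is $o(n\delta^2)$, and put
$$
U_0=(1-\delta)\Pi+\delta\tilde Y_k,\qquad \xi=(1-\delta)(\Pi-S_k-V).
$$
Then
$$
U_0-\xi=S_k+(1-\delta)V+\delta(W_k+Z),\qquad \mathbb E|U_0-S_k-V|^2=o(n).\tag{17}
$$

The boundary of a convex set has Lebesgue measure zero. With probability tending to one, therefore, $M_k$ is good and $\tilde Y_k$ lies in the interior of $A_k(M_k)$. In that case, convexity gives $U_0\in A_k(M_k)$. By Fano's inequality,
$$
h(U_0)\geqslant h(U_0|M_k)+\ln|\mathcal M_k|-o(n).\tag{18}
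$$

Given $M_k=m$, the vector $U_0$ is the sum of $\delta Z$ and a vector independent of $Z$. Its conditional density $q_m$ thus has two properties: the function $\ln q_m(y)+|y|^2/(2\delta^2)$ is convex, and
$$
\nabla\ln q_m(y)=-\frac1\delta\,\mathbb E[Z\,|\,U_0=y,\ M_k=m].
$$
Using these properties and the non-negativity of relative entropy,
$$
\begin{aligned}
h(U_0-\xi\,|\,M_k)&\leqslant-\mathbb E\ln q_{M_k}(U_0-\xi)\\
&\leqslant h(U_0|M_k)+\mathbb E\langle\nabla\ln q_{M_k}(U_0),\xi\rangle+\frac{\mathbb E|\xi|^2}{2\delta^2}\\
&\leqslant h(U_0|M_k)+\frac{\sqrt{n\,\mathbb E|\xi|^2}}\delta+\frac{\mathbb E|\xi|^2}{2\delta^2}\\
&=h(U_0|M_k)+o(n).
\end{aligned}
$$
By (17) and independence, $h(U_0-\xi\,|\,M_k)\geqslant h(V)+n\ln(1-\delta)$. Together with (18), this gives
$$
h(U_0)\geqslant h(V)+\ln|\mathcal M_k|-o(n).
$$

Let $U=U_0-\mathbb EU_0$. Since $S_k+V$ is centered, (17) gives $\mathbb E|U-S_k-V|^2=o(n)$. Hence $\mathbb E|U|^2=\mathbb E|S_k|^2+\mathbb E|V|^2+o(n)$, and (16) follows from (7). Finally, (13) and (14) give $\mathbb Ef_{k-1}(U)\leqslant2\mathbb Ef_k(V)+o(n)=o(n)$. ∎

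*3) Lowering the variance parameter.*

**Lemma 3 (Change of Variance).** *Let $k\in\mathcal K$ and $1<N\leqslant N'$. Let $U$ be centered, with $D_{N'}(U)=O(n)$ and $\mathbb Ef_k(U)=o(n)$. Then there is a centered vector $V$ with $\mathbb Ef_k(V)=o(n)$ and*
$$
\frac{D_N(V)}{g(N)}\leqslant\frac{D_{N'}(U)}{g(N')}+o(n).
$$

*Proof:* Convolve $f_k$ with a smooth even probability density supported in the unit ball. The result $\tilde f$ is smooth and convex, has bounded Hessian, and satisfies $f_k\leqslant\tilde f\leqslant f_k+K$. By (15), there are numbers $L=L_n\to\infty$ such that $L\,\mathbb E\tilde f(U)+L\,\mathbb E\tilde f(Z)=o(n)$.

Apply Lemma 1 to $f=L\tilde f$, and let $V$ be the minimizer at $N$. Using $U$ as a candidate in the minimum at $N'$ yields
$$
\frac{D_N(V)+\kappa_NL\,\mathbb E\tilde f(V)}{g(N)}\leqslant\frac{D_{N'}(U)}{g(N')}+o(n).
$$
Both terms on the left are non-negative. This gives the stated inequality, and also $\mathbb Ef_k(V)=O(n/L)=o(n)$. ∎

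*4) Induction.* Start from $V_K=Z$, for which $2D_{N_K}(V_K)/g(N_K)=n$ and, by (15), $\mathbb Ef_K(V_K)=o(n)$. For $k=K,\dots,1$, Lemma 2 applied to $V_k$ gives a centered $U_k$ with $\mathbb Ef_{k-1}(U_k)=o(n)$ and
$$
\frac{2D_{N_k}(U_k)}{g(N_k)}\leqslant\frac{2D_{N_k}(V_k)}{g(N_k)}-\frac{2\ln|\mathcal M_k|-\mathbb E|S_k|^2/N_k}{g(N_k)}+o(n).
$$
If $k\geqslant2$, Lemma 3 then gives a centered $V_{k-1}$ with $\mathbb Ef_{k-1}(V_{k-1})=o(n)$ and
$$
\frac{2D_{N_{k-1}}(V_{k-1})}{g(N_{k-1})}\leqslant\frac{2D_{N_k}(U_k)}{g(N_k)}+o(n).
$$
All these relative entropies remain $O(n)$, so the lemmas apply at every step. Adding the inequalities and using $D_{N_1}(U_1)\geqslant0$ proves (4). ∎

## V. Proof of Theorem 2

At the equilibria of Definition 3, the utilities exceed $-1$, so the error probability is at most $\epsilon$. Letting $\eta$ and $\epsilon$ tend to zero slowly with $n$ gives $\mathcal N_{\rm SUD}(K,b)\subseteq\mathcal E_{\rm SUD}(K,b)$. In view of the converse in Section IV, the next proposition completes the proofs of both Theorem 1 and Theorem 2.

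**Proposition 2.** *Every tuple satisfying (2) belongs to $\mathcal N_{\rm SUD}(K,b)$. The equilibrium codes can be chosen not to depend on $\Omega$.*

In the construction, each user has its own slot and also sends a weak signal in every other slot. The weak signals are barely decodable, so they fail if the power received in a slot increases.

### A. Construction of the Codes

Fix a tuple satisfying (2), and fix $\eta,\epsilon\in(0,\frac12)$. Increase the $\alpha_k$ until they sum to one. Then decrease the $\beta_k$ until the rate constraints are tight, which does not decrease $\bar B$. A small perturbation now gives $\alpha_k>0$ with $\sum_k\alpha_k=1$, and $\beta_k\in(0,1)$, such that the numbers $q_k=\beta_k\mathrm{SNR}_{1k}/\alpha_k$ satisfy
$$
|\alpha_k\mathsf C(q_k)-R_k|<\frac\eta2\quad\text{for all }k,\qquad \bar B(\boldsymbol\beta)>B-\frac\epsilon2.\tag{19}
$$

Split the first $n-1$ channel uses into $K$ slots of lengths $n_k$, with $n_k/n\to\alpha_k$. For a small constant $\delta>0$, put
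$$
q_{kk}=q_k,\qquad q_{jk}=\delta\ \ (j\neq k),\qquad \nu_k=1+\sum_jq_{jk},\qquad \rho_{jk}=\sqrt{q_{jk}/\nu_k}.
$$
Independently for each pair $(j,k)$, draw
$$
\Big\lceil\big(1-(1-\tfrac\delta2)^2\rho_{jk}^2\big)^{-n_k/2}\Big\rceil
$$
independent uniform unit vectors in $\mathbb R^{n_k}$. Let $\mathcal C_{jk}$ consist of these vectors and their negatives.

The message of user $j$ is a tuple $(c_{j1},\dots,c_{jK})\in\prod_k\mathcal C_{jk}$. In slot $k$, this user sends $\sqrt{n_kq_{jk}}\,c_{jk}/h_{1j}$. In the last channel use, it sends the non-negative constant that brings its total energy to $nP_j$. This is possible for small $\delta$ and large $n$. By symmetry of the $\mathcal C_{jk}$, the receiver subtracts exactly this last symbol. The nearest-neighbor rule for user $j$ then maximizes $\langle\bar Y_k,c\rangle$ over $c\in\mathcal C_{jk}$ separately in each slot, where $\bar Y_k$ is the part of $\bar Y$ in slot $k$.

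**Lemma 4 (Properties of the Codes).** *For large $n$, the sets $\mathcal C_{jk}$ can be chosen so that:*

*(a) $\max_{c\in\mathcal C_{jk}}\langle y,c\rangle\geqslant(1-\delta)\rho_{jk}|y|$ for all $y\in\mathbb R^{n_k}$;*

*(b) the average of $cc^{\mathsf T}$ over $c\in\mathcal C_{jk}$ has largest eigenvalue at most $n^{-1/4}$;*

*(c) $P^{(n)}_{\rm error}\to0$.*

*Proof:* Let $y\in\mathbb R^m$ be a unit vector, let $c$ be a uniform unit vector, and fix $t\in(0,1)$. The classical estimate for spherical caps [21] is
$$
\Pr[\langle y,c\rangle\geqslant t]=(1-t^2)^{m/2}e^{o(m)}.\tag{20}
$$

For (a), use (20) with $t=(1-\frac{3\delta}4)\rho_{jk}$. The probability that no codeword has correlation at least $t$ with a given unit vector is doubly exponentially small. A union bound over a $\frac\delta4\rho_{jk}$-net of the sphere, of size $e^{O(n)}$, shows that (a) holds with probability tending to one.

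For (b), the expected squared Frobenius norm of the average is at most $2/|\mathcal C_{jk}|+1/n_k$. Markov's inequality shows that (b) also holds with probability tending to one.

For (c), the normalized correlation of $\bar Y_k$ with the transmitted $c_{jk}$ tends to $\rho_{jk}$ in probability, and that with $-c_{jk}$ tends to $-\rho_{jk}$. The other codewords of $\mathcal C_{jk}$ are independent of $\bar Y_k$. By (20) with $t=(1-\frac\delta4)\rho_{jk}$ and a union bound, the probability that one of them reaches correlation $t$ tends to zero. The error probability averaged over the codebooks thus tends to zero, and some realization has all three properties. ∎

Fix such codebooks. The rate of user $j$ converges to
$$
R_j^\delta=-\sum_k\frac{\alpha_k}2\log_2\big(1-(1-\tfrac\delta2)^2\rho_{jk}^2\big),
$$
and $R_j^\delta\to\alpha_j\mathsf C(q_j)$ as $\delta\to0$.

By (b), the inner products $\langle c_{jk},c_{j'k}\rangle$ with $j\neq j'$ tend to zero in probability. Hence $B^{(n)}\to\bar B(\boldsymbol\beta^\delta)$ in probability, where $\beta_j^\delta=\sum_k\alpha_kq_{jk}/\mathrm{SNR}_{1j}$ tends to $\beta_j$ as $\delta\to0$. By (19), for small $\delta$ and large $n$, the profile satisfies $|u_j-R_j|\leqslant\eta$ and $\Pr[B^{(n)}<B-\epsilon]\leqslant\epsilon$.

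### B. Proof of Stability

Suppose that user $i$ deviates and obtains a utility other than $-1$. The joint error probability is then at most $\epsilon<\frac12$. All the estimates below are uniform over the deviation.

Fix a user $j\neq i$. In slot $k$, write $\bar Y_k=\sqrt{n_kq_{jk}}\,c_{jk}+V_k$. The vector $V_k$ is independent of $c_{jk}$, and $\mathbb E|V_k|^2=O(n)$ by the power constraints. By Lemma 4(b) and Chebyshev's inequality,
$$
\langle\bar Y_k,c_{jk}\rangle\leqslant(1+\delta)\sqrt{n_kq_{jk}}
$$
except with probability $O(n^{-1/4})$. If $M_j$ is correctly decoded, Lemma 4(a) shows that the left-hand side is at least $(1-\delta)\rho_{jk}|\bar Y_k|$. The two bounds together imply
$$
|\bar Y_k|\leqslant\frac{1+\delta}{1-\delta}\sqrt{n_k\nu_k}.\tag{21}
$$

Let $G\subset\mathbb R^n$ be the set of vectors that satisfy (21) in every slot and whose last coordinate lies in $[-n,n]$. By Markov's inequality, $\bar Y$ violates the last condition with probability $O(1/n)$. For large $n$, the following three events therefore hold simultaneously with probability at least $\frac14$: all messages are correctly decoded, $\bar Y\in G$, and $|Z|^2\geqslant(1-\delta)n$.

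For each value of $\Omega$, distinct message tuples have disjoint decision sets. On the third event, the noise density is at most $(2\pi)^{-n/2}e^{-(1-\delta)n/2}$. Hence the message sets after the deviation satisfy
$$
\frac14\leqslant\frac{\operatorname{vol}(G)\,(2\pi)^{-n/2}e^{-(1-\delta)n/2}}{\prod_{l\in\mathcal K}|\mathcal M_l|}.
$$
A ball of radius $\sqrt{mx}$ in $\mathbb R^m$ has volume at most $(2\pi ex)^{m/2}$. The sum rate after the deviation is thus at most
$$
\sum_k\frac{\alpha_k}2\log_2\nu_k+\log_2\frac{1+\delta}{1-\delta}+\frac\delta2\log_2e+o(1).
$$
As $n\to\infty$ and then $\delta\to0$, this bound tends to $\sum_k\alpha_k\mathsf C(q_k)$, and so does the sum rate before the deviation. The rates of the other users have not changed. For small $\delta$ and large $n$, user $i$ therefore gains at most $\eta$. This proves Proposition 2. ∎

## VI. Proof of Theorem 3

*Converse.* Define $\boldsymbol\beta$, $p_i$, and $r_i$ as in Section IV-A. The bound $B\leqslant\bar B(\boldsymbol\beta)$ does not depend on the receiver. Fano's inequality and the maximum-entropy bound give $R_i\leqslant\mathsf C(p_i)$ and $R_1+R_2\leqslant\mathsf C(p_1+p_2)$. If one rate is zero, the pair lies in $\mathcal O(p_1,p_2)$.

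Suppose that both rates are positive and that (3) fails. Then $R_1>\frac{p_1}{p_1+p_2}\mathsf C(p_1+p_2)$, and the sum-rate bound implies $p_1/r_1<p_2/r_2$. Define $\alpha_i$ by (6), and put $N_i=1+p_i/\alpha_i$. Then
$$
\frac{p_i}{2r_i}=\frac{N_i-1}{\ln N_i},
$$
and the right-hand side is increasing in $N_i$. Hence $N_1<N_2$.

Correct decoding by the SIC receiver means that $S_1+S_2+Z\in A_1(M_1,\Omega)$ and $S_2+Z\in A_2(M_2,\Omega)$. The reduction of Section IV-A, followed by Proposition 1 with $\mathcal J_1=\{2\}$ and $\mathcal J_2=\emptyset$, gives the inequality in (5) for these $N_1$ and $N_2$. That is, $\alpha_1+\alpha_2\leqslant1$, and $(R_1,R_2)\in\mathcal O(p_1,p_2)$.

*Achievability.* Send the energy signal in one channel use, as in Section V, and use random spherical codes with nearest-neighbor decoding at both stages. Disjoint slots give $\mathcal O(p_1,p_2)$. Superposed codes give the corner
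$$
\Big(\mathsf C\big(\tfrac{p_1}{1+p_2}\big),\ \mathsf C(p_2)\Big),
$$
by the argument of Lemma 4(c) applied to each stage. Nearest-neighbor decoding of a product codebook splits over its factors, so the transmitters can time-share between this corner and the orthogonal point with $\alpha_i=p_i/(p_1+p_2)$. Every pair satisfying (3) is dominated by a point of that segment. ∎

## VII. Conclusion

In this paper, the information-energy capacity region of the $K$-user G-MAC with convex single-user decoders and arbitrary codebooks has been shown to coincide with that of orthogonal access. With the nearest-neighbor receiver, a common blocklength, and the joint-error utility, it is also the Nash region. Two questions are not settled here. One is the exact region of fixed-order SIC with convex stages for three or more users. The other is the Nash region when each transmitter is concerned only with its own error probability, for which the stability argument of Section V does not apply.

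## References

[1] S. Belhadj Amor, S. M. Perlaza, and H. V. Poor, "Decentralized simultaneous information and energy transmission in $K$-user multiple access channels," arXiv:1606.04432.

[2] S. Belhadj Amor, S. M. Perlaza, I. Krikidis, and H. V. Poor, "Feedback enhances simultaneous wireless information and energy transmission in multiple access channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 8, 2017.

[3] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

[4] J. Scarlett, V. Y. F. Tan, and G. Durisi, "The dispersion of nearest-neighbor decoding for additive non-Gaussian channels," arXiv:1512.06618.

[5] R. Etkin, A. Parekh, and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 3, 2007.

[6] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," arXiv:2003.11694.

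[7] A. Lapidoth, "Mismatched decoding and the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

[8] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Multiuser random coding techniques for mismatched decoding," arXiv:1311.6635.

[9] S. Zhang and B. Clerckx, "Optimal and suboptimal decoders under finite-alphabet interference: A mismatched decoding perspective," arXiv:2506.12646.

[10] A. Dytso, D. Tuninetti, and N. Devroye, "Interference as noise: Friend or foe?" arXiv:1506.02597.

[11] F. Baccelli, A. El Gamal, and D. Tse, "Interference networks with point-to-point codes," arXiv:1102.2868.

[12] V. Gajic and B. Rimoldi, "Game theoretic considerations for the Gaussian multiple access channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2008.

[13] R. A. Berry and D. N. C. Tse, "Shannon meets Nash on the interference channel," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

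[14] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

[15] G. Paouris and P. Valettas, "A Gaussian small deviation inequality for convex functions," arXiv:1611.01723.

[16] G. V. Livshyts, "On a conjectural symmetric version of Ehrhard's inequality," arXiv:2103.11433.

[17] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, 2002.

[18] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.

[19] S. Chewi and A.-A. Pooladian, "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," *C. R. Math.*, vol. 361, 2023.

[20] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

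[21] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.
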